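# A note on large deviations and the asymptotic inadmissibility of maximum likelihood phylogenies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum likelihood estimation of a tree topology can be improved at an exponential rate, even when the model is correct. We assume a fixed number $k\ge4$ of species, independent sites, and a known reversible substitution model with at least three states and positive rates. Weighting the likelihood by a parametric bootstrap error probability gives an estimator whose chance of error from $n$ sites is at most $1+e^{-\sqrt n}$ times that of maximum likelihood, for every tree and every $n$. Its chance of error is exponentially smaller on every tree whose branches are of comparable length and short enough, and on every binary tree close enough to a generic tree with one unresolved edge. On some Jukes–Cantor trees the error exponent rises by more than ten percent. The posterior mode under a fixed, label-invariant prior of full support can be improved in the same way.

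## 1 Error probabilities in discrete parameter spaces

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution $P$ on a finite set $\mathcal X$, and write $\hat P_n$ for their empirical measure. The parameter of interest ranges over a finite set $\Theta$. To each $\theta\in\Theta$ corresponds a compact set $M_\theta$ of distributions, traced out by nuisance parameters. The maximum likelihood estimator (MLE) $\hat\theta_n$ maximizes $\max_{P\in M_\theta}\prod_iP(X_i)$, with ties broken uniformly at random. Its chance of error is

$$p_n(\theta,P)=P(\hat\theta_n\ne\theta),\qquad P\in M_\theta .$$

Evaluated at a fitted distribution, this is the parametric bootstrap estimate of error.

Call $P\in M_\theta$ *proper* if it is strictly positive and lies in no other $M_{\theta'}$. We make two assumptions, both of which hold for phylogenies.

* **(A1)** The proper distributions are dense in each $M_\theta$.
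* **(A2)** For some $C_0<\infty$, $p_n(\theta,P)\ge e^{-C_0n}$ for all $n$, $\theta$ and $P\in M_\theta$.

At a proper $P$, the chance of error decays exponentially. Seeking support for the bootstrap in molecular evolution, Newton (1993) proved that resampling reproduces the exponential rate at which a fixed wrong parameter overtakes the true one in likelihood. We ask whether the rate of the MLE is as good as it could be. An estimator with error probability $p_n'$ is *exponentially better* at $(\theta,P)$ if

$$\limsup_{n\to\infty}\ \{p_n'(\theta,P)/p_n(\theta,P)\}^{1/n}<1 .$$

This is easy to arrange at one point by favoring one value of $\theta$. The difficulty is to avoid paying for it elsewhere.

The possible values of $\hat P_n$ are called types, and there are at most $N_n=(n+1)^{|\mathcal X|}$ of them. Let $K(Q,P)=\sum_xQ(x)\log\{Q(x)/P(x)\}$. The probability $\ell_n(Q,P)$ of the type $Q$ under $P$ satisfies

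$$N_n^{-1}e^{-nK(Q,P)}\le\ell_n(Q,P)\le e^{-nK(Q,P)} .\tag{1}$$

(See Dembo and Zeitouni, 1998, Section 2.1.) Put

$$\Lambda_\theta(Q)=\max_{P\in M_\theta}\frac{\ell_n(Q,P)}{p_n(\theta,P)},$$

and define an estimator $\tilde\theta_n$ in two steps.

1. If $\Lambda_{\hat\theta_n}(\hat P_n)>e^{-\sqrt n}/N_n$, report $\hat\theta_n$.
2. Otherwise report a $\theta$ maximizing $\Lambda_\theta(\hat P_n)$, with ties broken uniformly.

The second step maximizes the loglikelihood minus $\log p_n$. Write $\tilde p_n$ for the error probability of $\tilde\theta_n$.

**Theorem 1** *Assume (A1) and (A2).*

*(a) For every $n$, $\theta$ and $P\in M_\theta$,*
$$\tilde p_n(\theta,P)\le(1+e^{-\sqrt n})\,p_n(\theta,P).$$

*(b) Suppose that another estimator has $p_n'\le e^{o(n)}p_n$, uniformly in $(\theta,P)$. At every proper point where it is exponentially better than the MLE, so is $\tilde\theta_n$.*

When each $M_\theta$ is a single point, the MLE is a Bayes rule and its worst-case exponent cannot be raised (Chernoff, 1952; see Choirat and Seri, 2012). With nuisance parameters, information theorists know that maximized likelihood can be suboptimal. Feder and Merhav (2002) divide the likelihood by a power of the error probability of the test that knows the nuisance parameter, and our weighting adapts their idea. Erez and Feder (2003) improve uniformly on maximized likelihood for linear Gaussian channels. The use of divergence balls in our proofs goes back to Hoeffding (1965).

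Theorem 1 does not assert that any gain exists. Our main results show that it does for evolutionary trees.

## 2 An application to phylogenies

Fix $k\ge4$ species and a known reversible rate matrix $G=(g_{ij})$ on at least three states, with $g_{ij}>0$ for $i\ne j$. Let $\pi$ be its stationary distribution, and scale time so that $-\sum_i\pi_ig_{ii}=1$. The Jukes–Cantor model is an example, as is any general time-reversible DNA or protein model with fixed positive rates.

An observation is the pattern of states shown by the species at one site. The set $\Theta$ consists of the unrooted binary topologies, and $M_\theta$ consists of the pattern distributions generated on $\theta$ with branch lengths in $[0,\infty]$. Then $\hat\theta_n$ is the estimator of Felsenstein (1981).

A pattern distribution determines the distances between leaves. When these are finite, they determine the edges of positive length and their lengths (Semple and Steel, 2003, Chapter 7). Positive finite lengths therefore give a proper distribution, and (A1) holds. With probability at least $c^n$, for some $c>0$ not depending on the tree, every site is constant across species. Zero lengths are then optimal and all topologies tie, which gives (A2).

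The MLE is consistent (Chang, 1996). For symmetric models with discretized branch lengths below a critical value, the number of sites it needs has the best possible order in $k$ (Roch and Sly, 2017). Its efficiency has been less clear. Yang (1997) found by simulation that a wrong model can recover the topology more often than the right one, and questioned whether classical efficiency theory applies. Bruno and Halpern (1999) and Swofford et al. (2001) traced such gains to a bias that is paid for on other trees. We know of no earlier result for phylogenies that obtains an exponential gain without that price.

**Theorem 2** *For each $H\ge1$ there is an $\epsilon_0=\epsilon_0(k,G,H)>0$ with the following property. If $0<\epsilon<\epsilon_0$, then $\tilde\theta_n$ is exponentially better than the MLE at every binary tree whose branch lengths all lie in $[\epsilon,H\epsilon]$.*

Thus the MLE is beaten on any given tree if the sites evolve slowly enough. One estimator achieves this for all topologies at once. It treats the species symmetrically and knows neither $\epsilon$ nor $H$.

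The other standard setting has one short edge, which is hard to resolve, among edges of arbitrary length. Let $T$ be a topology with one vertex of degree four and all other internal vertices of degree three. Call the four subtrees at that vertex $A,B,C,D$. The resolutions of $T$ are

$$\theta_1=AB|CD,\qquad\theta_2=AC|BD,\qquad\theta_3=AD|BC .$$

Let $\eta\in(0,\infty)^{2k-4}$ give the lengths of the edges of $T$. Write $F_j(\eta,t)$ for the distribution on $\theta_j$ when the new, central edge has length $t$, and put $S(\eta)=F_j(\eta,0)$.

Work in $L^2(S(\eta))$, and let $\mathcal N$ be the span of the scores $s_e=\partial\log S/\partial\eta_e$. When these are linearly independent, there is a unique vector $\xi_j$ for which the first of the functions

$$v_j=\frac{d}{dt}\log F_j(\eta+t\xi_j,t)\Big|_{t=0},\qquad w_j=\frac{d^2}{dt^2}\log F_j(\eta+t\xi_j,t)\Big|_{t=0}$$

is orthogonal to $\mathcal N$. Call $\eta$ *regular* if $1$, the $s_e$, and $v_1,v_2,v_3,w_1,w_2,w_3$ are linearly independent. The condition on the $w_j$ is one of statistical curvature, in the sense of Efron (1975).

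**Theorem 3** *The regular $\eta$ form an open set whose complement has Lebesgue measure zero. If $\eta$ is regular, then $\tilde\theta_n$ is exponentially better than the MLE at $(\theta_j,F_j(\eta',t))$ for each $j=1,2,3$ and all $(\eta',t)$ sufficiently close to $(\eta,0)$ with $t>0$.*

The relative gain need not vanish as $t\to0$. Let $u_j=v_j/\|v_j\|$, let $\alpha_{ij}$ be the angle between $u_i$ and $u_j$, and set

$$\beta_j=\tfrac12\min_{i\ne j}\alpha_{ij},\qquad n_{ij}=\frac{u_j}{\cos\beta_j}-\frac{u_i}{\cos\beta_i}.$$

**Theorem 4** *For regular $\eta$, the error probabilities at $(\theta_j,F_j(\eta,t))$ satisfy*

$$\liminf_{t\downarrow0}\ \liminf_{n\to\infty}\frac{\log\tilde p_n}{\log p_n}\ \ge\ \min_{i\ne j}\frac{\langle u_j,n_{ij}\rangle^2}{\|n_{ij}\|^2\sin^2\beta_j}.\tag{2}$$

*For the Jukes–Cantor model with four species and $j=3$, the right side exceeds $1.1$ on a nonempty open set of regular $\eta$.*

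On those trees the MLE needs over ten percent more sites to reach the same very small chance of error. A Bayesian analysis does not remove the inefficiency.

**Corollary 1** *Fix a prior that is invariant under relabelling of the species and charges every nonempty open set of branch lengths on every topology. Theorems 1–4 hold for phylogenies with the MLE replaced throughout by the posterior mode of the topology, ties being broken uniformly.*

The posterior mode is admissible for each $n$, so for it the factor $1+e^{-\sqrt n}$ cannot be replaced by $1$. We do not know whether it can for the MLE, nor whether the gain extends to almost all branch lengths. The gains in Theorems 2 and 3 may be small, and we make no claim that $\tilde\theta_n$ is easy to compute.

## 3 Proof of Theorem 1

If $\hat\theta_n$ equals the true $\theta$ and $\tilde\theta_n$ does not, the observed type has probability at most $e^{-\sqrt n}p_n(\theta,P)/N_n$. Summing over types proves (a).

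For the rest, let $K_\theta(Q)=\min_{R\in M_\theta}K(Q,R)$, and call a minimizer a *$\theta$-fit* to $Q$. The function $K_\theta$ is lower semicontinuous by compactness and upper semicontinuous by (A1). Hence

$$W_\theta=\{Q:K_\theta(Q)\le K_{\theta'}(Q)\text{ for all }\theta'\}$$

is closed. Apart from (A2) and the fact that it depends on the data through $\hat P_n$, we shall use only one property of $\hat\theta_n$.

* **(L)** If, along a subsequence, $\hat\theta_n$ can take the value $\theta$ at types $Q_n\to Q$, then $Q\in W_\theta$.

Define

$$E(\theta,P)=\min\Big\{C_0,\inf_{Q\notin W_\theta}K(Q,P)\Big\},\qquad E^-(\theta,P)=\min_{\theta'\ne\theta}\ \inf_{Q\in W_{\theta'}}K(Q,P).$$

The function $E$ is upper semicontinuous in $P$. Approximate a point $Q\notin W_\theta$ by types with the same support. Then (1), (L) and (A2) give

$$\liminf_n n^{-1}\log p_n(\theta,P_n)\ge-E(\theta,P)\quad\text{whenever }P_n\to P\text{ in }M_\theta.\tag{3}$$

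For strictly positive $P$, applying (1) and (L) to the most probable type at which $\hat\theta_n$ can err gives

$$\limsup_n n^{-1}\log p_n(\theta,P)\le-E^-(\theta,P).\tag{4}$$

If $P$ is proper, then $E^-(\theta,P)>0$.

The rule $\tilde\theta_n$ can report $\theta'$ at a type $Q$ only if

$$\Lambda_{\theta'}(Q)\ge\min\{e^{-\sqrt n}/N_n,\ \Lambda_\theta(Q)\}.\tag{5}$$

Suppose that $\tilde\theta_n$ is not exponentially better at a proper $(\theta,P)$. Let $Q_n$ be the most probable type at which it can err, so that $\tilde p_n\le N_n\ell_n(Q_n,P)$. By (5) and compactness, there are a subsequence, a label $\theta'\ne\theta$ and points $P_n'\to P'$ of $M_{\theta'}$ such that $Q_n\to Q$ and

$$\ell_n(Q_n,P)\ge e^{-o(n)}p_n(\theta,P),\qquad\ell_n(Q_n,P'_n)\ge e^{-o(n)}p_n(\theta',P'_n).\tag{6}$$

Now let the competitor in (b) have $p_n'(\theta,P)\le e^{-cn}p_n(\theta,P)$ for large $n$. By sufficiency, we may take it to be a randomized function of $\hat P_n$. By (1) and (6), there is an open neighborhood $U$ of $Q$ in which, far along the subsequence, every type has $P$-probability at least $e^{-cn/2}p_n(\theta,P)$. At each of these types the competitor must report $\theta$ with probability at least $1/2$. Therefore

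$$p_n'(\theta',R)\ge\tfrac12R(\hat P_n\in U)\qquad\text{for all }R\in M_{\theta'}.$$

It follows that $Q\notin M_{\theta'}$. Otherwise $U$ would contain a proper $R\in M_{\theta'}$, at which $p'_n$ does not tend to zero although $p_n$ decays exponentially. So $K(Q_n,P_n')\ge c'>0$ eventually.

Fix a small $s>0$. Consider the event that an initial stretch of the sample contains each $x$ exactly $\lfloor(1-s)nQ_n(x)\rfloor$ times. This event forces $\hat P_n\in U$. By Stirling's formula, (1) and (6), its probability under $P_n'$ is at least

$$e^{-(1-s)nK(Q_n,P_n')-o(n)}\ \ge\ e^{sc'n-o(n)}\,p_n(\theta',P_n').$$

This contradicts the uniform bound on $p'_n/p_n$, and proves (b). ∎

## 4 Touching balls

For $P\in M_\theta$ let

$$\mathcal B(\theta,P)=\{Q:K(Q,P)\le E(\theta,P)\}.$$

This ball lies in $W_\theta$. Indeed $P\in W_\theta$, points with $K<E$ belong to $W_\theta$ by definition, and the remaining points are limits of these along segments toward $P$.

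**Lemma 1** *If $\tilde\theta_n$ is not exponentially better at a proper $(\theta,P)$, then $\mathcal B(\theta,P)$ meets $\mathcal B(\theta',P')$ for some $\theta'\ne\theta$ and $P'\in M_{\theta'}$.*

*Proof.* By (1), (3) and lower semicontinuity of $K$, the point $Q$ in (6) lies in both balls. ∎

When two balls meet, two loglikelihood ratios must be proportional. We shall show that trees violate this condition.

**Lemma 2** *Let $Q\in\mathcal B(\theta,P)\cap\mathcal B(\theta',P')$. Suppose that $P$ and the $\theta'$-fits to $Q$ are strictly positive, and that no distribution is both a $\theta$-fit and a $\theta'$-fit. Then $P'$ is strictly positive, and there are a $\theta$-fit $R$, a $\theta'$-fit $R'$ and a real $\Gamma$ such that, as functions on $\mathcal X$,*

$$\log(P'/P)=\Gamma\log(R'/R)+\text{constant}.\tag{7}$$

*Proof.* Since $Q\in W_\theta\cap W_{\theta'}$, fits of both kinds maximize the likelihood over the whole model. A $\theta'$-fit $R'$ therefore lies outside $M_\theta$. For $0<s<1$ it is the unique maximizer at $Q_s=(1-s)Q+sR'$, so $Q_s\notin W_\theta$. If $Q$ had a zero coordinate, then $K(Q_s,P)<K(Q,P)$ for small $s$, which would put $Q_s$ in $\mathcal B(\theta,P)$. So $Q$ is strictly positive, and then so are $P'$ and all fits. Also $Q\ne P,P'$, since otherwise $Q$ would be a common fit.

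Put $g=\log(P/Q)$ and $g'=\log(P'/Q)$. Neither is constant. For a vector $d$ with coordinate sum zero, let $h(d)$ be the maximum of $d\cdot\log R$ over $\theta$-fits, and define $h'(d)$ likewise for $\theta'$. By the rule for differentiating a maximum (Danskin, 1966), these are the directional derivatives at $Q$ of the two maximized loglikelihoods.

If $d\cdot g>0$, then $Q+sd\in\mathcal B(\theta,P)$ for small $s>0$, and so $h(d)\ge h'(d)$. Similarly $h(d)\le h'(d)$ if $d\cdot g'>0$. Were these two open half-spaces to intersect, the convex functions $h$ and $h'$ would agree on an open set. Their common gradient at a point of differentiability would then give a common fit. Hence $g'$ is a negative multiple of $g$ plus a constant. By continuity, $h=h'$ on the hyperplane $d\cdot g=0$.

It follows that, modulo the span of $1$ and $g$, the compact sets $\{\log R\}$ and $\{\log R'\}$ have the same convex hull. An extreme point of this hull belongs to both sets. Thus $\log(R'/R)$ lies in the span of $1$ and $g$ for some pair of fits, and it is not constant because $R\ne R'$. Since $\log(P'/P)=g'-g$ lies in the same span, (7) follows. ∎

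## 5 Proof of Theorem 2

We begin with short-branch expansions of the kind that link likelihood to parsimony (see Tuffley and Steel, 1997). Below, $c$ and $c'$ are positive constants that may change from line to line.

A *history* assigns a state to every vertex. For any lengths $t_e\in[0,\infty]$, its probability is within constant factors of the product of $\min(1,t_e)$ over the edges on which it changes state. Let $\mathcal X_e$ be the set of patterns showing one state on one side of the split $e$ and a second state on the other. If all lengths are $O(\epsilon)$, a pattern in $\mathcal X_e$ with states $i,j$, for an edge $e$ of the tree, has probability $\pi_ig_{ij}t_e+O(\epsilon^2)$. Every other nonconstant pattern has probability $O(\epsilon^2)$.

Take $T$ and its resolutions as in Section 2. Among histories of a pattern $x$ on $\theta_j$ that change on the central edge, find the least number of changes on the other edges. Subtract the least number of changes that $x$ needs on $T$, and call the difference $a_j(x)$. Then $a_j(x)\ge-2$, because altering the state at one end of the central edge affects only two other edges.

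Put $\eta_e=\epsilon\exp(b_e)$. Summing separately over histories with and without a central change gives

$$\frac{F_j(\eta,t)(x)}{S(\eta)(x)}=1+t\,\epsilon^{a_j(x)}\kappa_{j,x}-t\,\lambda_{j,x}.\tag{8}$$

Here $\kappa_{j,x}$ and $\lambda_{j,x}$ are analytic in $(\epsilon,b,t)$ near $\epsilon=t=0$, and positive there. For the pattern constantly equal to $i$, we have $\lambda_{j,x}=-g_{ii}$ at $\epsilon=t=0$.

We need seven patterns that are constant on each of $A,B,C,D$. Listing the states in that order, they are $x_0=(1,1,1,1)$ and

$$\begin{aligned}y_1&=(1,1,2,2),&y_2&=(1,2,1,2),&y_3&=(1,2,2,1),\\z_1&=(1,1,2,3),&z_2&=(1,2,1,3),&z_3&=(1,2,3,1).\end{aligned}$$

Each $y_i$ and $z_i$ needs two changes on $T$. For $j\ne i$, each is nonconstant on both sides of the central edge of $\theta_j$. Hence

$$a_j(y_j)=-2,\qquad a_j(z_j)=-1,\qquad a_j(y_i),\,a_j(z_i)\ge0\quad(i\ne j).\tag{9}$$

Also $a_j\ge1$ on constant patterns, and $a_j\ge0$ on $\mathcal X_e$ for every edge $e$ of $T$. Let $Y_j=\{x:a_j(x)=-2\}$.

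Suppose that Theorem 2 fails. By Lemma 1 there is a sequence of trees $(\theta,P)$, with lengths $t_e\in[\epsilon,H\epsilon]$ and $\epsilon\to0$, and points $Q\in\mathcal B(\theta,P)\cap\mathcal B(\theta',P')$. We suppress the index and pass to subsequences freely, so that $\theta\ne\theta'$ are fixed. Put $L=\log(1/\epsilon)$.

Write $K(Q,P)=\sum_x\psi(Q(x),P(x))$, where

$$\psi(q,p)=q\log(q/p)-q+p\ \ge\ (\sqrt q-\sqrt p)^2.\tag{10}$$

If $p=O(\epsilon^2)$ and $\psi(q,p)=O(\epsilon)$, then $q=O(\epsilon/L)$.

*Step 1: locating $Q$ and its fits.* Contract a shortest edge of the true tree. The resulting distribution is a limit of proper distributions of another topology, and these lie outside $W_\theta$. By the expansions above, its divergence from $P$ is $\min_et_e+o(\epsilon)$. Therefore

$$K(Q,P)\le E(\theta,P)\le\min_et_e+o(\epsilon).\tag{11}$$

Every $\theta$-fit or $\theta'$-fit $R$ has $K(Q,R)\le K(Q,P)$. By (10), it gives probability $O(\epsilon)$ to nonconstant patterns, so all its lengths are $O(\epsilon)$.

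Let $e$ be a split of $\theta$ that is absent from $\theta'$. A $\theta'$-fit gives $\mathcal X_e$ probability $O(\epsilon^2)$, so $Q(\mathcal X_e)=O(\epsilon/L)$. The patterns in $\mathcal X_e$ then contribute $t_e+o(\epsilon)$ to $K(Q,P)$. By (11) there is exactly one such split, and all other patterns together contribute $o(\epsilon)$.

We may thus write $\theta=\theta_1$ and $\theta'=\theta_2$, two resolutions of a common $T$. On constant patterns $Q-P=o(\sqrt\epsilon)$. On $\mathcal X_e$, for $e$ an edge of $T$, we have $Q-P=o(\epsilon)$. On all remaining patterns $Q=O(\epsilon/L)$.

Obtain $R_0$ from $P$ by shortening the central edge to $\epsilon/L$. The estimates just given show that $\psi(Q,R_0)=o(\epsilon)$ on constant patterns and on the patterns of each split of $\theta_1$. Elsewhere $cP/L\le R_0\le c'P=O(\epsilon^2)$, and

$$\psi(Q,R_0)=\psi(Q,P)+Q\log(P/R_0)+R_0-P=o(\epsilon).$$

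So $K(Q,R_0)=o(\epsilon)$, and the same holds for every $\theta_1$-fit and $\theta_2$-fit. By (10), each such fit is $F_j(\rho,r)$ with

$$\rho_e/t_e\to1\ \text{ for the edges }e\text{ of }T,\qquad r=o(\epsilon).\tag{12}$$

*Step 2: the fitted central edges are not too short.* Put $m_j=Q(Y_j)$ and $m=\max(m_1,m_2)=o(\epsilon)$. For any $(\rho,r)$ satisfying (12), let

$$J_j(\rho,r)=\sum_xQ(x)\log\frac{F_j(\rho,r)(x)}{S(\rho)(x)}.$$

By (8), constant patterns contribute $-r(1+o(1))$, and the patterns of the splits of $T$ contribute $O(\epsilon r)$. The other patterns outside $Y_j$ have total mass $o(\epsilon)$ and log ratios $O(r/\epsilon)$. Hence

$$m_j\log(1+cr/\epsilon^2)-2r\ \le\ J_j(\rho,r)\ \le\ m_j\log(1+c'r/\epsilon^2)-r/2.\tag{13}$$

We claim that $m>\epsilon^{19/10}$ eventually. If not, put $\delta=\epsilon^{7/4}$, and form $\bar Q$ from $Q$ by moving mass $\delta$ from $x_0$ to $y_1$ and mass $2\delta$ from $x_0$ to $y_2$. Since $P(y_1)$ has order $\epsilon$ and $P(y_2)$ has order $\epsilon^2$,

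$$K(\bar Q,P)-K(Q,P)=\delta\log\frac\delta\epsilon+2\delta\log\frac\delta{\epsilon^2}+o(\delta L)=-\frac{\delta L}4+o(\delta L)<0.$$

Thus $\bar Q\in\mathcal B(\theta_1,P)\subset W_{\theta_1}$. We still have $K(\bar Q,R_0)=o(\epsilon)$, so a $\theta_1$-fit $F_1(\rho,r)$ to $\bar Q$ satisfies (12). The bounds (13) also hold for $\bar Q$, with $m_1\sim\delta$ and $m_2\sim2\delta$. They give

$$J_1(\rho,r)\le(\tfrac14+o(1))\delta L,\qquad J_2(\rho,\delta)\ge(\tfrac12+o(1))\delta L.$$

This contradicts $\bar Q\in W_{\theta_1}$, and proves the claim.

Return to $Q$, and choose $i\in\{1,2\}$ with $m_i=m$. A fit $F_j(\rho,r)$, for $j=1$ or $2$, maximizes the likelihood over all topologies. So $J_j(\rho,r)\ge J_i(\rho,m)$, and (13) yields

$$\log(1+c'r/\epsilon^2)\ge\log(1+cm/\epsilon^2)-2 .$$

Hence $r\ge c\,\epsilon^{19/10}$. For any $\theta_1$-fit $R$ and $\theta_2$-fit $R'$, put $\zeta=\log(R'/R)$. By (8), (9) and (12),

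$$\zeta(y_1)\le-\tfrac L{10}+O(1),\qquad\zeta(y_2)\ge\tfrac L{10}-O(1),\qquad\zeta(x)\to0\quad(x\notin Y_1\cup Y_2).\tag{14}$$

In particular there is no common fit, and Lemma 2 applies.

*Step 3: the ratios are not proportional.* The number $\mu=P'(x_0)/P(x_0)$ is bounded away from $0$ and $\infty$, and (7) reads

$$\log\{P'(x)/P(x)\}=\Gamma\{\zeta(x)-\zeta(x_0)\}+\log\mu .$$

At $y_1$ and $y_2$ the left side is at most $2L+O(1)$. By (14), $\Gamma$ is bounded, and so

$$P'(x)\sim\mu P(x)\qquad\text{for }x\notin Y_1\cup Y_2.\tag{15}$$

Let $t'_e$ be the lengths of $P'$ on the edges of $T$, and let $t'$ be its central length. Applying (15) on $\mathcal X_e$ gives $t_e'=O(\epsilon)$.

Let $t_B'$ and $t_D'$ be the lengths of the edges leading to $B$ and $D$, which meet in $\theta_2$. A history of $(1,2,1,1)$ that changes on neither of them has at least two changes inside $B$ or inside $D$. Since this pattern has $P'$-probability of order $\epsilon$, we get $t_B'+t_D'\ge c\epsilon$. But

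$$c\min(1,t')(t'_B+t'_D)\le P'(z_2)=O(\epsilon^2),$$

so $t'=O(\epsilon)$. Consequently $\mu\to1$, and (15) gives $t_e'/t_e\to1$ for every edge of $T$.

Let $S$ be the distribution on $T$ with lengths $t_e$. By (8) and (9), $P'(z_1)/S(z_1)\to1$. On the other hand $P(z_1)/S(z_1)\ge1+c$, because $a_1(z_1)=-1$ and the central edge of $P$ has length at least $\epsilon$. This contradicts (15) at $z_1$. ∎

## 6 Proof of Theorem 3

*Regular points are generic.* The vectors $\xi_j$ are ratios of analytic functions of $\eta$, with the Gram determinant of the $s_e$ as denominator. After clearing denominators, regularity is the nonvanishing of a single analytic Gram determinant on $(0,\infty)^{2k-4}$. It suffices to find one regular point.

Use the coordinates $\eta_e=\epsilon\exp(b_e)$ and $t=\epsilon^2\tau$, at $b=0$ and $\tau=0$. This rescales the functions in question and alters each $w_j$ by a member of $\mathcal N$, so independence is unaffected. Let $\epsilon\to0$.

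The scores $s_e=\partial\log S/\partial b_e$ and their derivatives in $b$ stay bounded. If $x$ has a unique history with fewest changes, then $s_e(x)$ is within $O(\epsilon)$ of the indicator that this history changes on $e$. This covers the constant patterns, the patterns of the splits of $T$, and the $z_j$. The Gram matrix of the $s_e$ is therefore $\epsilon(I+O(\epsilon))$. Since $\partial F_j/\partial\tau=O(\epsilon^2)$, we get $\xi_j=O(\epsilon)$.

Modulo $\mathcal N$, we may replace $v_j$ by $\bar v_j=\partial\log F_j/\partial\tau$. From (8),

$$\bar v_j(x)=\epsilon^{2+a_j(x)}\kappa_{j,x}+O(\epsilon^2),\qquad w_j(x)=\begin{cases}-\kappa_{j,x}^2+O(\epsilon),&x\in Y_j,\\O(\epsilon^2),&x\notin Y_j.\end{cases}$$

Choose $x_e\in\mathcal X_e$ for each edge of $T$. If $e,e'$ are the edges on which the shortest history of $z_j$ changes, define

$$\nu_j(f)=\epsilon^{-1}\{f(z_j)-f(x_e)-f(x_{e'})+f(x_0)\}.$$

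By (9), our functions take the following values under the listed functionals.

| | $1$ | $(s_e)$ | $(\bar v_j)$ | $(w_j)$ |
|---|---|---|---|---|
| value at $x_0$ | $1$ | $o(1)$ | $o(1)$ | $o(1)$ |
| values at the $x_e$ | $1$ | $I+o(1)$ | $o(1)$ | $o(1)$ |
| the $\nu_j$ | $0$ | $O(1)$ | $\mathrm{diag}(\kappa_{j,z_j})+o(1)$ | $o(1)$ |
| values at the $y_j$ | $1$ | $O(1)$ | $O(1)$ | $-\mathrm{diag}(\kappa^2_{j,y_j})+o(1)$ |

This square matrix is nonsingular for small $\epsilon$, which proves the first assertion.

*Local limits.* Fix a regular $\eta$ and put $S=S(\eta)$. Only $M_{\theta_1},M_{\theta_2},M_{\theta_3}$ contain $S$, so no other $W_\theta$ meets a small neighborhood of $S$.

Take sequences $\eta^*\to\eta$ and $\sigma\downarrow0$, and put $S^*=S(\eta^*)$. Say that a sequence of distributions $Q$ has *local limit* $\phi$ if $(Q/S^*-1)/\sigma\to\phi$. Write $\phi^\perp$ for the component of $\phi$ orthogonal to $\mathcal N$. If $Q$ and $P$ have local limits $\phi$ and $\phi'$, then

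$$K(Q,P)/\sigma^2\to\tfrac12\|\phi-\phi'\|^2 .$$

If one of them has a local limit and $K(Q,P)=O(\sigma^2)$, then by (10) the other has one along a subsequence.

The lengths are identifiable, and $F_j$ has injective derivative at $(\eta,0)$. So the local limits of sequences in $M_{\theta_j}$ are exactly the functions $h+\tau u_j$ with $h\in\mathcal N$ and $\tau\ge0$. Such sequences have parameters $(\eta^*,0)+O(\sigma)$. If $Q$ has local limit $\phi$, its $\theta_j$-fits therefore have local limit $\phi-\phi^\perp+\langle\phi,u_j\rangle_+u_j$, and

$$2K_{\theta_j}(Q)/\sigma^2\to\|\phi^\perp\|^2-\langle\phi,u_j\rangle_+^2.\tag{16}$$

In particular, $Q\notin W_{\theta_j}$ eventually if $\phi$ lies, for some $i\ne j$, in the open cone

$$O_{ij}=\{\phi:\langle\phi,u_i\rangle>0,\ \langle\phi,u_i-u_j\rangle>0\}.$$

**Lemma 3** *(a) If $P\in M_{\theta_j}$ has local limit $h+\tau u_j$, then $2E(\theta_j,P)/\sigma^2$ and $2E^-(\theta_j,P)/\sigma^2$ both tend to $\tau^2\sin^2\beta_j$.*

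*(b) Let $Q$ have local limit $\phi$, let $P\in M_{\theta_j}$, and suppose that $\{K(Q,P)-E(\theta_j,P)\}/\sigma^2$ is bounded above. Then, along a subsequence, $P$ has a local limit $h+\tau u_j$, and*

$$\frac{2\{K(Q,P)-E(\theta_j,P)\}}{\sigma^2}\to\|\phi-\phi^\perp-h\|^2+\|\phi^\perp\|^2-2\tau\langle\phi,u_j\rangle+\tau^2\cos^2\beta_j.\tag{17}$$

*Proof.* At distance less than $\tau\sin\beta_j$ from $h+\tau u_j$, we have $\langle\phi,u_j\rangle>\langle\phi,u_i\rangle_+$ for both $i\ne j$. With (16), this gives the lower bounds in (a). The point $h+\tau(u_i+u_j)/2$ lies in the closure of $O_{ij}$, at distance $\tau\sin(\alpha_{ij}/2)$. This gives the upper bounds.

In (b), $K(Q,P)$ is finite, so $P$ is strictly positive. Center $\log(P/S^*)$ to have mean zero under $S$, and let $\omega$ be its norm. Suppose that $\omega/\sigma\to\infty$. Along a subsequence, the centered function divided by $\omega$ tends to a unit vector $g$. If $Q'$ has local limit $\phi'\in O_{ij}$, then

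$$K(Q,P)-E(\theta_j,P)\ge K(Q,P)-K(Q',P)=\sigma\omega\{\langle\phi'-\phi,g\rangle+o(1)\}.$$

So $\langle\phi'-\phi,g\rangle\le0$ throughout the cone $O_{ij}$, and hence $\langle\phi',g\rangle\le0$ there. Thus $-g$ is a nonnegative combination of $u_i$ and $u_i-u_j$. This holds for both $i\ne j$, and independence of $u_1,u_2,u_3$ forces $g=0$, a contradiction. So $\omega=O(\sigma)$, and (17) follows from (a). ∎

*The balls do not meet.* Suppose that the second assertion of Theorem 3 fails, say for $j=1$. Lemma 1 gives $P=F_1(\eta',t)\to S$, with $t>0$, and points $Q\in\mathcal B(\theta_1,P)\cap\mathcal B(\theta',P')$. Since $E(\theta_1,P)\le K(S(\eta'),P)\to0$, we have $Q\to S$. We may therefore take $\theta'=\theta_2$.

Let $\eta^*$ minimize $K(Q,S(\cdot))$ over a compact neighborhood of $\eta$, so that $\eta^*\to\eta$. If $Q=S^*$ along a subsequence, then Lemma 3(b) with $\sigma=t^2$ gives $t=O(t^2)$, which is absurd. So take $\sigma=\|Q/S^*-1\|>0$. Along a subsequence, $Q$ has a local limit $\phi$ of norm one. The likelihood equations for $\eta^*$ give $\phi\perp\mathcal N$.

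By Lemma 3(b), $P$ has a local limit $h+\tau u_1$ satisfying

$$\|h\|^2+(1-\tau\cos\beta_1)^2+2\tau\{\cos\beta_1-\langle\phi,u_1\rangle\}\le0.\tag{18}$$

So the angle between $\phi$ and $u_1$ is at most $\beta_1\le\alpha_{12}/2$. The same argument for $P'$ bounds the angle between $\phi$ and $u_2$ by $\beta_2\le\alpha_{12}/2$. By the triangle inequality for angles, all these bounds are equalities.

Put $\gamma=\cos(\alpha_{12}/2)\in(0,1)$. By (18) and its counterpart for $P'$, the local limits of $P$ and $P'$ are $u_1/\gamma$ and $u_2/\gamma$. The $\theta_1$-fits and $\theta_2$-fits have local limits $\gamma u_1$ and $\gamma u_2$. Lemma 2 therefore applies, and the terms of order $\sigma$ in (7) give $\Gamma\to\gamma^{-2}$.

We now compare the terms of order $\sigma^2$. Let $V^*$ be the span of $1$ and the first derivatives of $\log F_1$ and $\log F_2$ at $(\eta^*,0)$. By regularity, $V^*$ converges to the span $V$ of $1,\mathcal N,v_1,v_2$. A sequence in $M_{\theta_j}$ with local limit $\tau u_j$ has parameters

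$$(\eta^*,0)+\sigma\tau(\xi_j,1)/\|v_j\|+o(\sigma).$$

For $j=1,2$, Taylor's theorem shows that its log ratio to $S^*$ equals $\sigma^2\tau^2w_j/(2\|v_j\|^2)+o(\sigma^2)$, modulo $V^*$. Substitute this into (7), divide by $\sigma^2/2$, and pass to the limit. The result is

$$(\gamma^{-2}-1)\left(\frac{w_2}{\|v_2\|^2}-\frac{w_1}{\|v_1\|^2}\right)\in V .$$

Since $\gamma<1$, this contradicts regularity. ∎

## 7 Proofs of Theorem 4 and Corollary 1

Take $\eta^*=\eta$ and $\sigma=t\|v_j\|$, so that $P=F_j(\eta,t)$ has local limit $u_j$. Put $\tilde E=\liminf_n(-n^{-1}\log\tilde p_n)$. By (3) and Lemma 3(a), the exponent of the MLE is at most $\frac12\sigma^2(\sin^2\beta_j+o(1))$. It therefore suffices to bound $\tilde E$ below along sequences $t\downarrow0$ on which $\tilde E=O(\sigma^2)$.

For each $t$, take the most probable types at which $\tilde\theta_n$ can err, and pass to a subsequence in $n$ that realizes $\tilde E$. From (1) and (3)–(5) we obtain a point $Q$ with $K(Q,P)\le\tilde E$, a label $\theta'\ne\theta_j$, and $P'\in M_{\theta'}$ such that

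$$K(Q,P')-E(\theta',P')\le\max\{0,\ K(Q,P'')-E^-(\theta_j,P'')\}\tag{19}$$

for every strictly positive $P''\in M_{\theta_j}$.

Let $t\downarrow0$ along a subsequence on which $\theta'$ is fixed and $Q$ has a local limit $\phi$. Put $r_i=\langle\phi,u_i\rangle_+/\cos\beta_i$. Choose $P''$ with local limit $\phi-\phi^\perp+(r_j/\cos\beta_j)u_j$. By Lemma 3(a), the right side of (19) is then

$$\tfrac12\sigma^2\max\{0,\|\phi^\perp\|^2-r_j^2\}+o(\sigma^2).$$

By semicontinuity, $S$ lies in a ball of $\theta'$, so $\theta'=\theta_i$ for some $i\ne j$. The right side of (17), with $i$ in place of $j$, is at least $\|\phi^\perp\|^2-r_i^2$. Hence (19) gives $r_i\ge\min(\|\phi^\perp\|,r_j)$.

Suppose that $r_i\ge\|\phi^\perp\|>0$. Then $\phi^\perp$ makes an angle of at most $\beta_i$ with $u_i$, and so an angle of at least $\alpha_{ij}-\beta_i\ge\beta_j$ with $u_j$. This gives $r_j\le\|\phi^\perp\|$. In every case, therefore, $r_i\ge r_j$.

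Thus either $\langle\phi,u_j\rangle\le0$ or $\langle\phi,n_{ij}\rangle\le0$. Note that $\langle u_j,n_{ij}\rangle>0$, since $\cos\beta_i>\max(0,\cos\alpha_{ij})$. In both cases

$$\|\phi-u_j\|\ge\langle u_j,n_{ij}\rangle/\|n_{ij}\| .$$

As $2K(Q,P)/\sigma^2\to\|\phi-u_j\|^2$, this proves (2).

For the example, take four species under the Jukes–Cantor model. Put $\exp(8\eta_a/3)=\lambda q_a$ for each leaf $a$, and let $\lambda\to\infty$. Write $d_{ab}$ for the distance between leaves, and $\chi_{ab}(x)=4\cdot1\{x_a=x_b\}-1$. Then

$$4^4F_j=1+\sum_{a<b}e^{-4d_{ab}/3}\chi_{ab}+O(\lambda^{-3/2}),$$

and this expansion may be differentiated in the lengths. The $\chi_{ab}$ are orthogonal, with equal norms, under the uniform distribution.

In the limit, the orthogonal complement of $\mathcal N$ within their span consists of the functions $\sum_{a<b}\sqrt{q_aq_b}\,f_{ab}\chi_{ab}$ with $\sum_{b\ne a}f_{ab}=0$ for each $a$. Such an $f$ takes a common value $f_j$ on the two pairs joined by $\theta_j$, and $f_1+f_2+f_3=0$. The squared norm is proportional to $\sum_j\omega_jf_j^2$, where

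$$\omega_1=q_Aq_B+q_Cq_D,\qquad\omega_2=q_Aq_C+q_Bq_D,\qquad\omega_3=q_Aq_D+q_Bq_C .$$

The inner product with the rescaled $v_j$ is a positive multiple of $f_j$. With $\rho_j=\omega_j^{-1}/\sum_i\omega_i^{-1}$, it follows that

$$\cos\alpha_{ij}\to-\left\{\frac{\rho_i\rho_j}{(1-\rho_i)(1-\rho_j)}\right\}^{1/2},$$

locally uniformly in $q$.

Take $q=(M,3,1,1/M)$ and let $M\to\infty$. Then $(\alpha_{12},\alpha_{13},\alpha_{23})$ tends to $(90^\circ,120^\circ,150^\circ)$, and $(\beta_1,\beta_2,\beta_3)$ tends to $(45^\circ,45^\circ,60^\circ)$. For $j=3$, the right side of (2) tends to

$$\frac{9+4\sqrt2}{9+3\sqrt2}=1.106\ldots$$

Since the regular points are open and dense, Theorem 4 follows. ∎

For Corollary 1, only (A2) and (L) need checking. If all sites are constant, label invariance makes each topology tie with its relabellings, which gives (A2). Next let the types $Q_n$ tend to $Q$. Then $n^{-1}$ times the log marginal likelihood of $\theta$ tends to $\max_{R\in M_\theta}\sum_xQ(x)\log R(x)$. The upper bound follows from continuity of $K_\theta$. The lower bound follows by integrating over a small neighborhood of a nearly optimal proper $R$. This gives (L). ∎
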